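# Ordering Evidence Values for Minimum Monotonicity Repair of Explicit Probability Tables: A Constant Ratio for Any Number of Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Whether a probabilistic network is monotone depends on how the values of its variables are ordered. When no ordering makes it monotone, one wants the ordering that leaves the fewest probabilities to be revised. We study this problem for explicitly given tables whose output variables have known orderings. We give a deterministic polynomial-time algorithm that orders the values of all evidence variables and comes within an absolute constant factor of the cheapest repair. The factor is 1200 for the number of changed cumulative probabilities, 600 for their total change, and 300 for their total squared change. It does not depend on the number of variables, values or tables. More generally, isotonic regression of a complete array with an unknown permutation on every axis can be approximated within a factor independent of the dimension. Unless P = NP, there is no polynomial-time approximation scheme, even for two evidence variables and a binary output.

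## 1 Introduction

A probabilistic network [1] describes a joint distribution by means of a directed acyclic graph and one conditional probability table for each variable. In diagnostic applications the network is often expected to be monotone: more serious findings should shift the distribution of the output towards more serious conditions. Van der Gaag, Bodlaender and Feelders [2] showed that verifying this is co-$\mathrm{NP}^{\mathrm{PP}}$-complete.

Many variables have no natural ordering of their values. Kwisthout [3] therefore asked whether orderings can be chosen that make a network monotone. He also described the task that remains when the answer is negative: choose the orderings so that as few probabilities as possible have to be reconsidered. His results concern the decision problem. The optimization problem matters in practice, since a single inaccurate estimate can exclude every ordering.

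Several related problems have been studied. Kwisthout, Bodlaender and Tel [4] proved hardness of maximizing the number of monotone arcs, and Rietbergen [5] considered restoring monotonicity by varying network parameters. For fixed orderings, repairing a table is isotonic regression, which takes polynomial time [6, 7]. For two unordered variables and a table of zeros and ones, it is the feedback arc set problem in bipartite tournaments. That case is NP-hard [8, 9] and has a 4-approximation [10]. In statistics, arrays with unknown permutations have been studied in two dimensions [11] and in higher dimensions [12]. The guarantees there concern a permuted monotone array observed with independent noise. We know of no earlier worst-case approximation ratio that stays bounded as the number of unordered variables in a table grows.

We prove that such a ratio is achievable. The input is any list of explicit tables, which may share evidence variables and whose output variables are ordered. In polynomial time we find orderings and a monotone repair whose cost is within a constant factor of the optimum over all orderings. This holds for the number of changed entries, for the total change, and for the total squared change. The main difficulty is that one revised entry may remove violations in many variables at once. For this reason, treating the variables separately can lose a factor proportional to their number.

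Section 2 contains the definitions, and Section 3 states the problems and explains the approach. In Sections 4 and 5 we show that an expensive ordering yields a certificate that distinguishes it from every cheap ordering. Section 6 turns these certificates into the algorithm. Section 7 gives lower bounds on the ratio, and Section 8 concludes.

## 2 Preliminaries

Table 1 will serve as an example. It gives fictitious probabilities of a disease for three outcomes of a scan and two states of a patient's memory. The two rows disagree about the order of *lesion* and *fracture*, so no ordering makes the table monotone.

| | lesion | fracture | tumor |
|---|---|---|---|
| normal | 0.2 | 0.3 | 0.6 |
| impaired | 0.5 | 0.4 | 0.8 |

Table 1: A table that needs repair under every ordering

### 2.1 Monotonicity in probabilistic networks

Let $\Omega(X)$ be the set of values of a variable $X$. A *requirement* is a pair $(C,E)$, where $C$ has ordered values $c_1<\dots<c_k$ and $E$ is a set of other variables. Its *table* lists the cumulative probabilities $\Pr(C\ge c_j\mid x)$ for $2\le j\le k$ and all configurations $x$ of $E$. We assume that all of them are defined. The requirement asks that $C$ be isotone in distribution, that is, that these numbers be non-decreasing in each variable of $E$. An antitone requirement is obtained by reversing the ordering of $C$.

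Regard $j$ as one more variable, with the prescribed ordering $k,k-1,\dots,2$. An array with entries in $[0,1]$ is then the table of an isotone conditional distribution exactly when it is non-decreasing along every axis. We can therefore work in the following general setting.

An *instance* has variables $X_1,\dots,X_d$, with disjoint sets of values. Each variable is either *free* or has a *prescribed* ordering. The instance consists of a list of explicit rational arrays, each indexed by the full grid of configurations of some subset of the variables. We write it as one function $f:D\to\mathbb Q$, where $D$ is the disjoint union of the grids, and we put $N=|D|$. An *$X_i$-line* is obtained from a grid that involves $X_i$ by fixing all its other variables. We identify such a line with $\Omega(X_i)$.

**Definition 1 (interpretation, after [3]).** An *interpretation* $\pi$ assigns a total ordering to each $\Omega(X_i)$, using the prescribed ordering where there is one. It induces the product order on each grid. A function $g:D\to\mathbb R$ is *$\pi$-monotone* if it is non-decreasing in this order.

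**Definition 2 (repair cost).** For $p\in\{0,1,2\}$, let
$$\Delta_p(f,\pi)=\min\Big\{\sum_{x\in D}|f(x)-g(x)|^p \;:\; g \text{ is $\pi$-monotone}\Big\},$$
where $0^0=0$. Let $\mathrm{OPT}_p(f)=\min_\pi\Delta_p(f,\pi)$.

Truncating $g$ to the interval $[\min f,\max f]$ preserves monotonicity and does not increase the cost. Repairs of probability tables may thus be taken to be probability tables. For a binary output, $\Delta_0$ is the number of configurations whose probability must be reconsidered. In Table 1 the optima for $p=0,1,2$ are $1$, $0.1$ and $0.005$.

For interpretations $\pi$ and $\sigma$, let $\pi\wedge\sigma$ give each variable the partial order in which $a<b$ if this holds in both. We define monotonicity and $\Delta_p$ for $\pi\wedge\sigma$ in the same way. As there are fewer constraints, $\Delta_p(f,\pi\wedge\sigma)\le\Delta_p(f,\pi)$.

### 2.2 Isotonic regression

Norms and inner products are Euclidean. The monotone functions on a finite poset form a closed convex cone $K$. Let $m$ be the projection of a function $u$ on $K$, and let $r=u-m$ be the *residual*. We use the following facts.

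- **(R1)** $\langle r,m\rangle=0$, and $\langle r,y\rangle\le0$ for all $y\in K$.
- **(R2)** The residual sums to zero on each level set of $m$.
- **(R3)** Write $P$ for the projection when the poset is a chain. If $u\le v$ pointwise, then $Pu\le Pv$.
- **(R4)** For every function $v$, we have $\operatorname{dist}(v,K)^2\ge2\langle v,r\rangle-\|r\|^2$.
- **(R5)** If $u$ is Boolean and $\beta$ is its Hamming distance to the monotone Boolean functions, then $\beta/2\le\operatorname{dist}(u,K)^2\le\beta$.

The first three are standard [7]. For (R4), apply (R1) to the inequality $\|v-y\|^2\ge2\langle v-y,r\rangle-\|r\|^2$. The upper bound in (R5) is immediate. For the lower bound, a level set of $m$ with $n$ points and value $\mu$ contributes $n\mu(1-\mu)$ to the squared distance, by (R2). Rounding $m$ at $1/2$ makes $n\min(\mu,1-\mu)$ errors on that set, which is at most twice as much.

On the chain $1<\dots<k$, put $\Phi_j=r_1+\dots+r_j$. By (R1), $\Phi_j\ge0$ and $\Phi_k=0$. Summation by parts gives, for every $y\in\mathbb R^k$,
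$$-\langle r,y\rangle=\sum_{j<k}\Phi_j\,(y_{j+1}-y_j).\tag{1}$$

We also use that convex quadratic programs with rational data and linear constraints can be solved exactly in polynomial time [13]. If such a program is feasible and bounded, then it and its Lagrangian dual attain the same optimal value [14].

### 2.3 Tournaments

A *tournament system* $T$ contains, for each variable and each two of its values $a,b$, exactly one of the arcs $(a,b)$ and $(b,a)$. For a variable with a prescribed ordering, all arcs point upwards in that ordering. An arc $(a,b)$ is *forward* in an interpretation if $a<b$ in that interpretation.

**Definition 3 (balanced ordering).** An ordering $a_1<\dots<a_k$ is *balanced* for a tournament if, whenever $i<j$, there are arcs from $a_i$ to at least half of $a_{i+1},\dots,a_j$. An interpretation is balanced for $T$ if each of its orderings is.

This is one half of the feedback property of median orders [15]. A balanced interpretation can be found in polynomial time. Prescribed orderings are balanced already. For a free variable, if the condition fails for $i<j$, move $a_i$ to the position just after $a_j$. This increases the number of forward arcs, so at most $\binom k2$ moves are made.

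## 3 Repair variants and their complexity

For each $p\in\{0,1,2\}$ there are two problems.

1. REPAIR asks for a cheapest $\sigma$-monotone repair of $f$, for a given interpretation $\sigma$.
2. MINIMUM E-REPAIR asks for an interpretation and a repair that together have the least cost.

REPAIR takes polynomial time. It is a linear program for $p=1$ and a convex quadratic program for $p=2$. For $p=0$, the entries to be kept form a maximum antichain of the transitive relation "$x<y$ and $f(x)>f(y)$", which can be found by network flow [6].

Two simple rules suggest themselves for MINIMUM E-REPAIR. One sorts the values of each variable by their average entry. The other gives each variable the ordering that minimizes the summed repair cost of its own lines. Both can fail badly.

Take $s$ free variables with values $0,1$, and a variable $Z$ with the prescribed ordering $0<\dots<s$. Put $n=2^{s-1}$ and
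$$f(0,x)=(n+1)\cdot\mathbf 1[x=(0,\dots,0)],\qquad f(z,x)=(n+1)z+x_z\quad(z\ge1).$$
Let $p=1$. If every free variable is ordered $0<1$, a single change of size $n+1$ suffices. Both rules, however, choose $1<0$ for every free variable, because the exceptional entry outweighs the $n$ unit differences in the other direction. This leaves $sn$ disjoint pairs that are each violated by $1$. The rules thus lose a factor of at least $s/2$.

Our algorithm instead learns from unsuccessful candidates. Given an interpretation $\sigma$ that is balanced for $T$, it computes a probability distribution $w$ on the arcs of $T$. Write $w(\pi)$ for the total weight of the arcs that are forward in $\pi$. We will ensure that
$$\Delta_p(f,\pi)\ \ge\ \text{constant}\cdot w(\pi)^2\,\Delta_p(f,\sigma)\qquad\text{for all }\pi .$$
If $\sigma$ is far from optimal, an optimal interpretation must then reverse more than half of the weight of $w$. This is the information that a perceptron needs to make progress.

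## 4 Certificates for a single variable

In this section $1<\dots<k$ is a balanced ordering of a tournament, and "forward" refers to this ordering. We first show that a vector that nearly respects the forward arcs is nearly monotone. The counting over intervals is related to arguments used in testing sortedness [16].

**Lemma 4.** *Let $v,e\in\mathbb R^k$ with $e\ge0$, and suppose that $v_a-v_b\le e_a+e_b$ for every forward arc $(a,b)$. Then some non-decreasing $m$ satisfies $\|v-m\|^2\le34\|e\|^2$.*

*Proof.* Put $\ell=v-e$, $m_b=\max_{a\le b}\ell_a$ and $\delta=m-\ell\ge0$. For real $\theta$, let
$$J_\theta=\{b:\ell_b\le\theta<m_b\}.$$
Note that $1\notin J_\theta$. Consider a maximal interval $I=\{a+1,\dots,j\}$ in $J_\theta$. No point of $I$ raises the running maximum, so $m_b=m_a>\theta$ for all $b\in I$. Since $a\notin J_\theta$, it follows that $\ell_a>\theta$.

At least half of the points $b\in I$ receive an arc from $a$. Each of these satisfies $\theta<\ell_a\le v_b+e_b=\ell_b+2e_b$. As $m$ is constant on each such interval, summing over the intervals gives
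$$\sum_{b:\ \ell_b+2e_b\le\theta<m_b}(m_b-\theta)\ \le\ \frac12\sum_{b:\ \ell_b\le\theta<m_b}(m_b-\theta).$$
Integrating over $\theta$ yields $\|(\delta-2e)^+\|^2\le\frac12\|\delta\|^2$, where $(\cdot)^+$ is the positive part.

Pointwise, $|m-v|=|\delta-e|\le(\delta-2e)^++e$. Hence
$$\|m-v\|\le\frac{\|\delta\|}{\sqrt2}+\|e\|\le\frac{\|m-v\|+\|e\|}{\sqrt2}+\|e\|.$$
So $\|m-v\|\le(3+2\sqrt2)\|e\|$, and $(3+2\sqrt2)^2<34$. □

Projection never increases the distance between two vectors $u$ and $v$. The next lemma bounds the decrease from below, using weights that are computed without knowing $v$. For a set $S$ of arcs, $\omega(S)$ denotes the sum of their weights.

**Lemma 5.** *Let $u\in\mathbb Q^k$ and $r=u-Pu$. In polynomial time one can compute weights $\omega_{ab}\ge0$ on the forward arcs, and a number $q\ge0$, with the following properties.*

*(i) $2\sum\omega_{ab}-q\ge\|r\|^2/34$.*

*(ii) Let $v\in\mathbb R^k$, and let $S$ be a set of forward arcs such that $v_a\le v_b$ for all $(a,b)\in S$. Then, for every $\alpha\in[0,1]$,*
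$$\|u-v\|^2-\|Pu-Pv\|^2\ \ge\ 2\alpha\,\omega(S)-\alpha^2q .$$

*Proof.* Let $A$ be the set of forward arcs $(a,b)$ with $r_a>r_b$, and let $\Phi_j$ be the prefix sums of $r$. Consider the following program in $e\in\mathbb R^k$ and $s\in\mathbb R_{\ge0}^{k-1}$:
$$\text{minimize }\ \|e\|^2+2\sum_j\Phi_js_j\quad\text{subject to}\quad r_a-r_b\le e_a+e_b+\sum_{a\le j<b}s_j\ \text{ for }(a,b)\in A.$$
It is feasible and bounded below by zero. Give the constraints multipliers $2\varphi_{ab}\ge0$, and let $\lambda_c$ be the sum of $\varphi$ over the arcs incident with $c$. Minimizing the Lagrangian over $e$ and $s$ gives the dual program:
$$\text{maximize }\ 2\sum_{(a,b)\in A}\varphi_{ab}(r_a-r_b)-\|\lambda\|^2\quad\text{subject to}\quad\sum_{(a,b)\in A:\ a\le j<b}\varphi_{ab}\le\Phi_j\ \text{ for }j<k.$$
Compute an optimal $\varphi$. Set $\omega_{ab}=\varphi_{ab}(r_a-r_b)$ on $A$, set $\omega_{ab}=0$ elsewhere, and put $q=\|\lambda\|^2$. The common optimal value of the two programs is $2\sum\omega_{ab}-q$.

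For (i), take an optimal pair $(e,s)$. Replacing $e$ by $|e|$, we may assume $e\ge0$. Let $y_b=\sum_{j<b}s_j$. The vector $r+y$ satisfies the hypothesis of Lemma 4. On $A$ this is the constraint, and on the other forward arcs both $r$ and $y$ are non-decreasing. Lemma 4, (R4) and (1) give
$$34\|e\|^2\ \ge\ 2\langle r+y,r\rangle-\|r\|^2\ =\ \|r\|^2-2\sum_j\Phi_js_j .$$
Thus $\|r\|^2$ is at most $34$ times the optimal value.

For (ii), put $y=Pv$, $r'=v-y$, $e=|r-r'|$ and $s_j=y_{j+1}-y_j\ge0$. By (R1) and (1),
$$\|u-v\|^2-\|Pu-Pv\|^2=\|e\|^2-2\langle r,y\rangle-2\langle r',Pu\rangle\ \ge\ \|e\|^2+2\sum_j\Phi_js_j.\tag{2}$$
For $(a,b)\in S$ we have $r'_a-r'_b\le y_b-y_a$, and so
$$r_a-r_b\le e_a+e_b+\sum_{a\le j<b}s_j .$$
Multiply by $\varphi_{ab}$ and sum over $S\cap A$. The terms on the right are non-negative, so that sum may be extended to all of $A$. The dual constraints then give $\omega(S)\le\langle\lambda,e\rangle+\sum_j\Phi_js_j$. Finally, $2\alpha\langle\lambda,e\rangle-\alpha^2\|\lambda\|^2\le\|e\|^2$ and $\alpha\le1$. Therefore $2\alpha\,\omega(S)-\alpha^2q$ is at most the right-hand side of (2). □

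For example, take the second row of Table 1, ordered as printed, with all arcs forward. Then $r=(0.05,-0.05,0)$ and $\Phi_2=0$, so all weight goes to the arc (*lesion*, *fracture*).

## 5 Certificates for any number of variables

Fix an interpretation $\sigma$. Let $P_i$ replace a function on every $X_i$-line by its projection for the ordering in $\sigma$. Grids that do not involve $X_i$ are left unchanged. By (R3), $P_i$ has the following *preservation property*. Let $j\ne i$ and $a,b\in\Omega(X_j)$. If the entry at $a$ is at most the entry at $b$ on every $X_j$-line, then this remains true after applying $P_i$.

Repairing one axis at a time is a familiar device in monotonicity testing [17]. For our purpose it has a defect. Many small steps can add up to a large displacement, so the sum of the squared steps need not account for $\Delta_2(f,\sigma)$. We correct this by adding a steep monotone function before each step.

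Put $f_0=f$. For $i=1,\dots,d$, do the following.

1. Compute the projection $m_i$ of $f_{i-1}$ on the cone of all $\sigma$-monotone functions.
2. Let $\rho_i(x)$ be the rank of $m_i(x)$ among the distinct values of $m_i$, and let $\Lambda_i=\max f_{i-1}-\min f_{i-1}$.
3. Put $u_i=f_{i-1}+\Lambda_i\rho_i$, $\ f_i=P_iu_i$ and $r_i=u_i-f_i$.
4. Apply Lemma 5 to the restriction of $u_i$ to each $X_i$-line.

For each arc, let $\omega$ be the sum of the weights it receives in step 4. Let $W$ be the total weight of all arcs, and let $Q$ be the sum of all the numbers $q$. The certificate is $w=\omega/W$.

**Theorem 6.** *Let $\sigma$ be balanced for $T$, and let $\Delta_2(f,\sigma)>0$. The construction takes polynomial time and gives a probability distribution $w$ on the arcs of $T$ such that, for every interpretation $\pi$,*
$$\Delta_2(f,\pi\wedge\sigma)\ \ge\ \frac{w(\pi)^2}{68}\,\Delta_2(f,\sigma).$$

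*Proof.* We first show that the residuals account for the cost of $\sigma$:
$$\Delta_2(f,\sigma)\le2\sum_{i=1}^d\|r_i\|^2.\tag{3}$$
Fix $i$ and put $h=f_{i-1}-m_i$, so that $u_i=h+m_i+\Lambda_i\rho_i$. By (R2), $h$ is orthogonal to $m_i$ and to $\rho_i$. Hence $\langle u_i,h\rangle=\|h\|^2$.

The level sets of $m_i$ divide each $X_i$-line into consecutive segments. By the choice of $\Lambda_i$, every value of $u_i$ on one segment is at most every value on a later segment. Projecting the segments separately keeps the values of each within its range, and so gives a non-decreasing vector. That vector is therefore the projection of the whole line. It follows that $r_i$ sums to zero on every segment, and is orthogonal to $m_i$ and $\rho_i$. With (R1), this gives $\langle r_i,h\rangle=\langle r_i,u_i\rangle=\|r_i\|^2$.

Consequently $\langle f_i,h\rangle=\|h\|^2-\|r_i\|^2$. Applying (R4) with the residual $h$, we obtain
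$$\Delta_2(f_i,\sigma)\ \ge\ \|h\|^2-2\|r_i\|^2\ =\ \Delta_2(f_{i-1},\sigma)-2\|r_i\|^2 .$$
Each $\rho_i$ is $\sigma$-monotone. By induction and the preservation property, $f_i$ is non-decreasing along $X_1,\dots,X_i$. Thus $\Delta_2(f_d,\sigma)=0$, and summing over $i$ proves (3). By Lemma 5(i),
$$2W-Q\ \ge\ \frac1{34}\sum_i\|r_i\|^2\ \ge\ \frac{\Delta_2(f,\sigma)}{68}.\tag{4}$$
In particular $W>0$, so $w$ is defined.

Now fix $\pi$ and put $\alpha=w(\pi)$. Let $g_0$ be the $(\pi\wedge\sigma)$-monotone function nearest to $f$. Subject it to the same operations as $f$:
$$v_i=g_{i-1}+\Lambda_i\rho_i,\qquad g_i=P_iv_i .$$
Adding a $\sigma$-monotone function preserves every inequality required by $\pi\wedge\sigma$. By induction and the preservation property, $v_i$ satisfies these inequalities along $X_i,\dots,X_d$.

On each $X_i$-line we can therefore apply Lemma 5(ii) to $u_i$ and $v_i$, taking for $S$ the arcs that are forward in both $\sigma$ and $\pi$. Since $u_i-v_i=f_{i-1}-g_{i-1}$, the left-hand sides for the $X_i$-lines add up to
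$$\|f_{i-1}-g_{i-1}\|^2-\|f_i-g_i\|^2 .$$
Only arcs that are forward in $\sigma$ carry weight. Hence the terms $\omega(S)$, taken over all lines of all variables, add up to $\alpha W$. Summing over $i$ gives
$$\|f-g_0\|^2\ \ge\ 2\alpha\cdot\alpha W-\alpha^2Q\ =\ \alpha^2(2W-Q).$$
Together with (4), this is the claimed inequality.

It remains to bound the size of the numbers. Each $\rho_i$ takes values in $\{1,\dots,N\}$, and each entry of $f_i$ is an average of at most $N$ entries of $u_i$. One step thus multiplies a common denominator by at most $N!$, and the largest absolute value by at most $2N+1$. All $f_i$ and $u_i$ have polynomial size, and polynomially many quadratic programs are solved. □

The other two costs reduce to the squared cost. For $p=1$ we use the usual decomposition into thresholds (see [18]). For $p=0$ we use a version of the Boolean decomposition of Black, Kalemaj and Raskhodnikova [19], which we derive here from least absolute deviation regression. Put $\kappa_0=4$, $\kappa_1=2.1$ and $\kappa_2=1$.

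**Lemma 7.** *Given $f$, $\sigma$ and $p\in\{0,1,2\}$, one can compute in polynomial time an instance $f'$ on the same variables such that*
$$\Delta_2(f',\sigma)\ge\Delta_p(f,\sigma)/\kappa_p\qquad\text{and}\qquad\Delta_2(f',\pi\wedge\sigma)\le\Delta_p(f,\pi)\ \text{ for all }\pi .$$

*Proof.* For $p=2$, take $f'=f$.

For $p=1$, let $\theta_1<\dots<\theta_t$ be the values of $f$, and put $\gamma_j=\theta_{j+1}-\theta_j$ and $b_j=\mathbf 1[f>\theta_j]$ for $j<t$. Let $\beta_j(\pi)$ be the Hamming distance of $b_j$ to the $\pi$-monotone Boolean functions. Then
$$\Delta_1(f,\pi)=\sum_j\gamma_j\beta_j(\pi).$$
Indeed, "$\ge$" follows from $|f-g|=\int|\mathbf 1[f>\theta]-\mathbf 1[g>\theta]|\,d\theta$. For "$\le$", take $g=\theta_1+\sum_j\gamma_jb'_j$, where $b'_j$ is a nearest monotone Boolean function to $b_j$.

Choose positive rationals $\eta_j$ with $\frac{20}{21}\gamma_j\le\eta_j^2\le\gamma_j$. Let $f'$ consist of one copy of $D$ for each $j$, carrying the function $\eta_jb_j$. By (R5), $\Delta_1(f,\pi)/2.1\le\Delta_2(f',\pi)\le\Delta_1(f,\pi)$ for every $\pi$. This implies both claims.

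For $p=0$, compute a $\sigma$-monotone $m$ that minimizes $\sum_x|f(x)-m(x)|$. Let $\rho(x)$ be the rank of $m(x)$ among the distinct values of $m$. For a level set $H$ of $m$ with value $\theta$, put
$$H^+=\{x\in H:f(x)>\theta\},\qquad H^-=\{x\in H:f(x)<\theta\}.$$
On $H$, define $b=\mathbf 1[f>\theta]$ if $|H^+|\ge|H^-|$, and $b=\mathbf 1[f\ge\theta]$ otherwise. Let $f'=\rho+b$.

Let $U$ be a subset of $H$ that is upward closed within $H$ under $\sigma$. Raising $m$ slightly on $U$ preserves monotonicity. Optimality of $m$ therefore gives $|U\setminus H^+|\ge|U\cap H^+|$, so $U$ and $H^+$ differ in at least $|H^+|$ points. Lowering $m$ on $H\setminus U$ shows in the same way that $H\setminus U$ and $H^-$ differ in at least $|H^-|$ points. Thus $b$ differs from every monotone Boolean function on $H$ in at least $\max(|H^+|,|H^-|)$ points. Restricting a repair of $f'$ to each $H$ and using (R5), we get
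$$\Delta_2(f',\sigma)\ \ge\ \frac14\sum_H\big(|H^+|+|H^-|\big)\ =\ \frac14\,|\{x:f(x)\ne m(x)\}|\ \ge\ \frac14\Delta_0(f,\sigma).$$

Finally, let $g$ be a $\pi$-monotone function that differs from $f$ in $\Delta_0(f,\pi)$ points. On each $H$, define $b'$ by applying to $g$ the threshold rule that was applied to $f$. Suppose that $x\le y$ under $\pi\wedge\sigma$. Then either $\rho(x)+1\le\rho(y)$, or both points lie in the same $H$ and $b'(x)\le b'(y)$. So $\rho+b'$ is $(\pi\wedge\sigma)$-monotone. It differs from $f'$ by at most $1$, and only where $g\ne f$. This proves the second claim. □

Apply Theorem 6 to $f'$. Whenever $\sigma$ is balanced for $T$ and $\Delta_p(f,\sigma)>0$, we obtain in polynomial time a distribution $w$ on the arcs of $T$ such that
$$\Delta_p(f,\pi)\ \ge\ \frac{w(\pi)^2}{68\kappa_p}\,\Delta_p(f,\sigma)\qquad\text{for all }\pi.\tag{5}$$

## 6 Minimum E-Repair

We now turn to the optimization problem itself.

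> MINIMUM E-REPAIR
> **Instance:** A list $f$ of explicit rational arrays over variables $X_1,\dots,X_d$, prescribed orderings for some of the variables, and $p\in\{0,1,2\}$.
> **Task:** Find an interpretation $\sigma$ and a $\sigma$-monotone $g$ that minimize $\sum_x|f(x)-g(x)|^p$.

Let $M=\sum\binom{|\Omega(X_i)|}{2}$, summed over the free variables. For every two values $a,b$ of a free variable, the algorithm keeps a score $z_{ab}=-z_{ba}$, which is initially zero. It performs $R=2500M+1$ rounds of the following steps.

1. Choose a tournament system $T$ with $z_{ab}\ge0$ for every arc $(a,b)$ of a free variable.
2. Find an interpretation $\sigma$ that is balanced for $T$, and solve REPAIR for $\sigma$. Stop if the cost is zero.
3. Compute a distribution $w$ satisfying (5).
4. For every arc $(a,b)$ of a free variable, subtract $w_{ab}$ from $z_{ab}$ and add it to $z_{ba}$.

The output is the cheapest repair found, together with its interpretation. The analysis follows Novikoff's convergence proof for the perceptron [20].

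**Theorem 8.** *MINIMUM E-REPAIR on explicit arrays can be approximated in deterministic polynomial time within a factor $L_p$, where $L_0=1200$, $L_1=600$ and $L_2=300$. The numbers of variables, values and arrays are unrestricted.*

*Proof.* Each $w$ is computed from $f$, $T$ and $\sigma$ alone, so its size is bounded by a fixed polynomial in the input size. Each score is a signed sum of at most $R$ such numbers. The running time is therefore polynomial.

Let $\pi$ be an optimal interpretation, and suppose that $\Delta_p(f,\sigma)>L_p\,\mathrm{OPT}_p(f)$ in every round. By (5),
$$w(\pi)^2\ \le\ 68\kappa_p/L_p\ \le\ 0.238\ <\ 0.49^2 .$$
Regard $z$ as the vector in $\mathbb R^M$ whose coordinates are the scores $z_{ab}$ with $a<b$ in $\pi$.

The arcs that are not forward in $\pi$ have weight $1-w(\pi)$, and they all belong to free variables. Each round thus increases the sum of the coordinates of $z$ by at least $1-2w(\pi)\ge1/50$.

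On the other hand, $z_{ab}\ge0$ on the arcs that are updated, so $(z_{ab}-w_{ab})^2\le z_{ab}^2+w_{ab}^2$. Each round thus increases $\|z\|^2$ by at most $\sum w_{ab}^2\le1$.

After $R$ rounds, the Cauchy–Schwarz inequality gives $R/50\le\sqrt M\,\|z\|\le\sqrt{MR}$. Hence $R\le2500M$, a contradiction. □

Consider an explicit network with requirements $(C,E)$ in which $C$ has a prescribed ordering and $E$ is the parent set of $C$. The algorithm then runs in time polynomial in the size of the network, whatever its graph, and the repaired tables can replace the original ones. For a global requirement, the table of posterior probabilities must first be computed by inference. The algorithm is polynomial in the size of that table, and it is that table which is repaired.

Inequality (5) also shows how to combine orderings proposed by several experts without consulting any probabilities.

**Corollary 9.** *Let $\pi$ be a random interpretation. Let $T$ be a tournament system each of whose arcs is forward in $\pi$ with probability at least $1/2$, and let $\sigma$ be balanced for $T$. Then $\Delta_p(f,\sigma)\le L_p\,\mathbb E\,\Delta_p(f,\pi)$ for every instance $f$ on these variables and every $p\in\{0,1,2\}$.*

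*Proof.* We may assume $\Delta_p(f,\sigma)>0$. Since $\mathbb E\,w(\pi)\ge1/2$, we have $\mathbb E[w(\pi)^2]\ge1/4$. Take expectations in (5), and note that $272\kappa_p\le L_p$. □

## 7 Hardness of approximation

Both lower bounds use one construction. Take a single grid, and partition the values of each variable into groups numbered $1,2,\dots$. A *block* is a product of groups, one for each variable. Given a Boolean function $b$ on the grid, let $f(x)$ be $b(x)$ plus the sum of the group numbers of $x$.

For any interpretation, the cost of $f$ is at least the sum of the costs of $b$ on the blocks, because a repair can be restricted to each block. Conversely, for given orderings within the groups, this sum is attained. To see this, list the groups in numerical order and repair $b$ on each block with values in $[0,1]$. It therefore suffices to optimize the orderings within the groups.

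An increasing affine map takes $f$ into $(0,1)$ and multiplies all costs by the same factor. The instance is then the conditional probability table of one binary variable.

**Theorem 10.** *The following statements hold for a single table with a binary output.*

*(i) For each $p\in\{0,1,2\}$, approximating MINIMUM E-REPAIR within a factor $1.004$ is NP-hard, even with two evidence variables.*

*(ii) For $p\in\{0,1\}$ and fixed $s$, a polynomial-time approximation for $s$ evidence variables gives a polynomial-time approximation with the same ratio for VERTEX COVER in graphs of maximum degree $s-1$.*

*Proof.* For (i) we reduce from MAX CUT, where achieving a fixed fraction above $16/17$ of the optimum is NP-hard [21]. For each vertex $v$, give $X_1$ a group $\{v,\bar v\}$. For each edge $uv$, give $X_2$ two new groups $\{y,\bar y\}$ and $\{z,\bar z\}$, and set $b=1$ at
$$(u,y),\quad(v,\bar y),\quad(\bar u,z),\quad(\bar v,\bar z).$$
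Elsewhere $b=0$. Each block contains at most one $1$.

Call a value *high* if it comes last in its group. A block with a $1$ costs $0$, $\tau_1$ or $\tau_2$, according as two, one or none of the coordinates of that entry are high. Here $(\tau_1,\tau_2)=(1,1)$ for $p\le1$, and $(\tau_1,\tau_2)=(\frac12,\frac34)$ for $p=2$.

The high vertices of $X_1$ define a cut. Each group of $X_2$ contains two entries equal to $1$. With the better of its two orderings, the group costs $\tau_1$, $\tau_2$ or $\tau_1+\tau_2$, according as two, one or none of these entries are high in $X_1$. An edge therefore costs $2\tau_2$ if it is cut, and $2\tau_1+\tau_2$ otherwise.

In a graph with $n$ edges, a cut of size $c$ thus corresponds to cost $3n-c$ for $p\le1$, and to cost $(7n-c)/4$ for $p=2$. The maximum cut has size at least $n/2$. A ratio of $1.004$ hence yields a cut of at least $1-13\cdot0.004=0.948>16/17$ times the maximum.

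For (ii), properly color the edges of the graph with $s$ colors, which takes polynomial time [22]. Let each $\Omega(X_i)$ be a copy of the vertex set. Its groups are the edges of color $i$, together with singletons for the remaining vertices. Put $b=1$ exactly at the points $(v,\dots,v)$. The table has polynomial size because $s$ is fixed.

Every vertex misses some color, so these points lie in distinct blocks. The block of $v$ costs $0$ if $v$ is high in all its groups, and $1$ otherwise. The vertices of cost $1$ form a vertex cover. Conversely, given a cover, order each edge with a vertex of the cover first. Then only vertices of the cover have cost $1$. So the optimum equals the size of a minimum cover, and every solution gives a cover no larger than its cost. □

Under the Unique Games Conjecture, for every $\varepsilon>0$ there is a degree bound for which approximating VERTEX COVER within $2-\varepsilon$ is NP-hard under randomized reductions [23]. Under that conjecture, and if NP $\not\subseteq$ BPP, the constants $L_0$ and $L_1$ therefore cannot be brought below $2$.

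## 8 Conclusion

For explicit tables with ordered outputs, the problem raised in [3] of ordering values so as to minimize the necessary revision has a constant-factor approximation. Unless P = NP, it has no polynomial-time approximation scheme. Table 2 collects the bounds. The upper bounds hold for isotonic regression with unknown permutations on complete arrays of any dimension.

| Cost | Ratio achieved | NP-hard with two evidence variables | Hard under the Unique Games Conjecture |
|---|---|---|---|
| number of changed entries | 1200 | 1.004 | $2-\varepsilon$ |
| total change | 600 | 1.004 | $2-\varepsilon$ |
| total squared change | 300 | 1.004 | |

Table 2: Approximability of MINIMUM E-REPAIR

We have not tried to optimize the constants, and the best ratios remain open. Our costs give all configurations equal weight, and we have not treated weighting by the probability of the evidence. For a global requirement, the posterior table may be exponentially larger than the network, and its repair need not be realizable by changing parameters on the same graph. Finding comparable guarantees for repairs of those parameters is a natural next question.
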